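# Asymptotic Normality of Linearly Scrambled Geometric Net Quadrature: A Characterization for Self-Similar Splits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basu and Mukherjee [1], building on Loh [13], proved a central limit theorem for geometric $(0,m,s)$-nets under nested uniform scrambling. The cheaper linear scramble has the same variance, but it is known to lose the normal limit on the unit cube. We show that the geometry of the split decides the outcome. Consider a self-similar split of a convex body, digital $(t,m,s)$-nets with fixed $t$, and non-additive integrands with square integrable mixed gradients. The linearly scrambled estimate is asymptotically normal for all these integrands if and only if the split satisfies a finite set of matrix identities, which we call flatness. The base 2 and base 4 triangle splits and the Hilbert split of the square are flat. The usual split of the interval is not. We also give an explicit digit map after which a random digital shift alone yields a normal limit and variance $O(n^{-3}(\log n)^{s-1})$, for binary digital nets with fixed $t$ and non-additive integrands in $C^{2s}([0,1]^s)$.

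## 1. Introduction

Integrals over products of triangles, disks and similar sets arise in rendering, where each factor is a surface patch or a set of directions. Basu and Owen [2, 3] estimate
$$\mu=\frac1{\mathrm{vol}(\mathcal X)^s}\int_{\mathcal X^s}f(\boldsymbol x)\,d\boldsymbol x\qquad\text{by}\qquad \hat\mu=\frac1n\sum_{i=1}^nf(\boldsymbol x_i),$$
where $\mathcal X\subset\mathbb R^d$ and the digits of a scrambled net steer each $\boldsymbol x_i$ through a recursive split of $\mathcal X$. For smooth $f$ and well-shaped cells the variance is $O(n^{-1-2/d}(\log n)^{s-1})$. This extends Owen's theorem [16] for the cube.

A confidence interval also needs a limit law. Loh [13] obtained one on the cube, and Basu and Mukherjee [1] obtained one for geometric nets. Both theorems require $t=0$ and nested uniform scrambling, which draws a separate permutation for every cell. The theorem of [1] also requires a variance lower bound, derived there from an eigenvalue condition on the split. Its authors ask which spaces satisfy that condition, and they leave disks and spherical triangles open.

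A common default in practice is different: Sobol' points, which usually have $t>0$, with the linear scramble of Matoušek [14]; see [19]. This scramble has the same variance as the nested one [14, 17]. On the cube, however, its variance for smooth integrands comes from rare large errors, and there is no normal limit [18, 21].

We show that this failure depends on how the domain is split, and that it disappears on triangles. The paper makes three contributions.

1. For every self-similar split of a convex body, we find the exact order of the variance. The result covers digital nets with any fixed $t$ and all nonconstant integrands with square integrable mixed gradients. No eigenvalue condition is needed.
2. In the same setting, we characterize the splits for which linear scrambling gives a standard normal limit for all non-additive integrands. This is our main result. It applies to products of triangles and, through equal-area maps, to products of disks and spherical triangles.
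3. On the cube, for binary nets and non-additive $f\in C^{2s}$, we obtain Owen's variance rate and a normal limit with no random scrambling. A digital shift followed by one fixed map is enough.

The mechanism is visible in the base 4 split of a triangle. Exactly one of the four subtriangles is inverted, and the Walsh transform of the sign pattern $(1,1,1,-1)$ has constant modulus. As a result, a smooth integrand spreads its energy evenly over the Walsh functions of each level. The error is then a sum of many comparable terms indexed by short vectors of the dual net. We prove that these vectors satisfy few additive relations, and normality follows.

Section 2 states the results. Sections 3 and 4 give background on digital nets and the multiresolution analysis. Section 5 proves the variance bounds, Section 6 treats specific domains, and Sections 7 and 8 prove the limit theorems. The supporting lemmas are proved in Appendices A–C.

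We end this section with related work. Levin [12] proved a central limit theorem for the local discrepancy of a digitally shifted binary net at a random corner. Our use of martingales and fourth moments over the dual net follows his. His random corner supplies independent signs that are not available here, and Lemma 7 takes their place. Goda, Suzuki and Yoshiki [7] bounded the Walsh coefficients of $C^2$ functions on a single triangle, with the aim of deterministic error bounds. He and Zhu [10] proved normality for stratified sampling along the Hilbert curve [9]. Pan [20] constructs intervals for linear scrambles on the cube from quantiles, without a normal limit. Sign patterns with flat spectra are classical: see the bent functions of Rothaus [22] and the Rudin–Shapiro type substitutions of Frank [6]. Matrix martingales like the one in Lemma 5 go back to Kusuoka [11].

## 2. Main Results

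Throughout, $q$ is a prime power and $n=q^m$. For each large $m$ we are given an arbitrary digital $(t,m,s)$-net $\boldsymbol a_1,\dots,\boldsymbol a_n$ over $\mathbb F_q$, with $t$ and $s$ fixed. The components $a_{ij}$ are regarded as digit sequences in $G=\mathbb F_q^{\mathbb N}$. Constants $c,C>0$ may change from line to line. They never depend on $m$ or on the choice of net.

### 2.1. Flat splits and smooth functions

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with nonempty interior and centroid $0$. Integrals over $\mathcal X$ use normalized volume. Fix $r\ge1$, and put $\mathbb A=\mathbb F_q^r$, $b=q^r$ and $\rho=b^{-1/d}$.

**Definition 1.** A *self-similar split* is a family of maps $S_a(x)=p_a+\rho R_ax$, $a\in\mathbb A$, with $R_a$ orthogonal and $\mathcal X=\bigcup_aS_a(\mathcal X)$. The sets $S_{a_1}\circ\dots\circ S_{a_k}(\mathcal X)$ are its *cells of level $k$*.

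By volume, the cells of one level overlap in null sets. Hence $\sum_ap_a=0$. Read an element of $G$ in blocks $a_1,a_2,\ldots\in\mathbb A$ of $r$ digits, and set
$$\phi(a)=\lim_{k\to\infty}S_{a_1}\circ\dots\circ S_{a_k}(0)=\sum_{k\ge0}\rho^kR_{a_1}\cdots R_{a_k}\,p_{a_{k+1}}.\tag{1}$$
This map carries the uniform distribution on $G$ to that on $\mathcal X$.

The *linearly scrambled geometric net* has components
$$x_{ij}=\phi\big(L_j(a_{ij}+\delta_j)\big).$$
Here $\delta_j$ is uniform on $G$, and $L_j$ is an infinite lower triangular matrix. Its diagonal entries are uniform on $\mathbb F_q\setminus\{0\}$ and the entries below are uniform on $\mathbb F_q$. All these choices are independent. Given $L=(L_1,\dots,L_s)$, each $L_j\delta_j$ is uniform, so this is the usual linear scramble with a digital shift. The estimate is unbiased. We write
$$\sigma^2=\mathrm{Var}(\hat\mu),\qquad W=(\hat\mu-\mu)/\sigma .$$

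Fix a nontrivial additive character $\mathrm e$ of $\mathbb F_q$. For $\alpha\in\mathbb A$ and a word $w=(\alpha_1,\dots,\alpha_k)$, define
$$M_\alpha=b^{-1/2}\sum_{a\in\mathbb A}\overline{\mathrm e(\alpha\cdot a)}\,R_a,\qquad M_w=M_{\alpha_1}\cdots M_{\alpha_k}.$$

**Definition 2.** The split is *flat* if $\operatorname{tr}(M_wM_w^*)=d$ for every word $w$.

**Remark 1.** The split is flat if every $M_\alpha$ is unitary. In general it suffices to check words of length at most $d^2$. Indeed, the real spans $V_k$ of $\{M_wM_w^*-I:|w|\le k\}$ satisfy $V_{k+1}=V_1+\sum_\alpha M_\alpha V_kM_\alpha^*$, so they stop growing by $k=d^2$.

For $u\subseteq1{:}s=\{1,\dots,s\}$, let $\nabla^uf$ be the tensor of derivatives of $f$ taken once in each factor $j\in u$.

**Definition 3.** $\mathcal H_s$ is the class of real functions on $\mathcal X^s$ whose weak derivatives $\nabla^uf$ lie in $L^2$ for all $u\subseteq 1{:}s$. For nonconstant $f$, let $\nu=\nu(f)$ be the largest $|u|$ for which the ANOVA component $f_u$ is nonzero.

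Thus $\nu=1$ means that $f$ is additive, that is, a sum of functions of single factors.

### 2.2. Lower bound on variance

**Theorem 1.** *For every self-similar split and every nonconstant $f\in\mathcal H_s$, there are $c,C>0$ such that, for all large $m$,*
$$c\,\frac{m^{\nu-1}}{n^{1+2/d}}\le\sigma^2\le C\,\frac{m^{\nu-1}}{n^{1+2/d}}.$$

The theorem includes the base 2 triangle split, for which the eigenvalue condition of [1] fails because the matrix in that condition has rank one.

### 2.3. Asymptotic normality

**Theorem 2.** *Let the split be self-similar and let $s\ge2$.*

*(a) For every $f\in\mathcal H_s$ with $\nu\ge2$, there are numbers $\theta_m\in[0,1]$ such that, for each real $z$,*
$$\mathbb E\big(e^{\mathrm izW}\mid L\big)-e^{-\theta_mz^2/2}\to0\quad\text{in probability as }m\to\infty.\tag{2}$$

*(b) If the split is flat, then (2) holds with $\theta_m=1$. In particular, $W\to\mathcal N(0,1)$ in distribution for every $f\in\mathcal H_s$ with $\nu\ge2$.*

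*(c) If the split is not flat, there is a vector $y\ne0$ such that $W\to0$ in probability for $f(\boldsymbol x)=(y\cdot x_1)(y\cdot x_2)$. If all $R_a=I$, then $W\to0$ in probability for every $f\in\mathcal H_s$ with $\nu\ge2$.*

In case (b), the continuous mapping theorem shows that Student's interval based on any fixed number $N\ge2$ of independent replicates has asymptotically exact coverage.

**Corollary 1.** *The following splits are flat, so $W\to\mathcal N(0,1)$ for all $f\in\mathcal H_s$ with $\nu\ge2$:*

1. *the base 4 split of a triangle used in [1];*
2. *the base 2 split of a triangle in [3], after an affine change of coordinates;*
3. *the Hilbert split of a square;*
4. *the split of an interval into quarters, with the last quarter reversed.*

*One may take $q=2$ in all four cases, so Sobol' nets are included. In base 4 one may also take $q=4$.*

**Corollary 2.** *Let each $\mathcal Y_j$, $j\in1{:}s$, be a disk or a spherical triangle. There are Lipschitz maps from a planar triangle onto the $\mathcal Y_j$ that preserve normalized area. Transport the base 4 triangle split by these maps. If $f$ is $C^s$ on a neighborhood of $\prod_j\mathcal Y_j$ and $\nu\ge2$, then $\sigma^2\asymp n^{-2}m^{\nu-1}$ and $W\to\mathcal N(0,1)$.*

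### 2.4. A digital shift alone

Let $q=2$. Define $\psi:G\to[0,1]$ by
$$\psi(a)=\sum_{k\ge0}y_{k+1}2^{-k-1},\qquad y_{k+1}=a_{k+1}+Q_k(a)\bmod2,\qquad Q_k(a)=\sum_{1\le i\le k/2}a_ia_{k+1-i}.$$
This is a fixed relabeling of the dyadic split of $[0,1]$, so it preserves the uniform distribution.

**Theorem 3.** *Let $q=2$ and $x_{ij}=\psi(a_{ij}+\delta_j)$, with no matrices. Let $f\in C^{2s}([0,1]^s)$ be nonconstant. Then, for all large $m$,*
$$\sup_{\boldsymbol\delta}|\hat\mu-\mu|\le Cn^{-3/2}m^{\nu-1},\qquad cn^{-3}m^{\nu-1}\le\sigma^2\le Cn^{-3}m^{\nu-1}.$$
*Moreover, $W\to\mathcal N(0,1)$ in distribution if and only if $\nu\ge2$.*

**Remark 2.** In Theorem 3, the digits beyond position $2m$ change $\hat\mu$ by only $O(n^{-2})=o(\sigma)$. Hence $2s\log_2n$ random bits suffice for the same mean squared error rate and limit law.

## 3. Background on Linearly Scrambled Nets

General references for this section and the next are [5] and [3].

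Let $G^*$ be the set of finitely supported sequences over $\mathbb F_q$. The *level* $\ell(\xi)$ of $\xi\in G^*$ is the position of its last nonzero digit, with $\ell(0)=0$. For $\xi\in(G^*)^s$, write $\ell(\xi)=(\ell(\xi_1),\dots,\ell(\xi_s))$.

For $\kappa\in\mathbb N_0^s$, let $|\kappa|=\sum_j\kappa_j$, and call $\{j:\kappa_j>0\}$ the *support* of $\kappa$. Inequalities between vectors are componentwise. The set $\Lambda_\kappa=\{\xi:\ell(\xi)=\kappa\}$ has between $2^{-s}q^{|\kappa|}$ and $q^{|\kappa|}$ elements.

A digital net is the list of values of a linear map $\mathbb F_q^m\to G^s$. Let $\mathrm{rk}(\kappa)$ be the rank of this map when only the first $\kappa_j$ digits of component $j$ are kept. The rank is nondecreasing in $\kappa$, and the $(t,m,s)$-net property says that
$$\min(|\kappa|,m-t)\le\mathrm{rk}(\kappa)\le m .$$
The *dual net* is $D=\{\xi\in(G^*)^s:\xi\cdot\boldsymbol a_i=0\text{ for all }i\}$. Linear algebra gives
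$$\dim\{\xi\in D:\ell(\xi)\le\kappa\}=|\kappa|-\mathrm{rk}(\kappa).\tag{3}$$
Hence $N_\kappa=|D\cap\Lambda_\kappa|$ satisfies
$$N_\kappa=0\ \text{ if }0<|\kappa|\le m-t,\qquad N_\kappa\le q^{|\kappa|-m+t}\ \text{ if }|\kappa|>m-t.\tag{4}$$

Put $U_j=(L_j^{\mathsf T})^{-1}$ and $U\xi=(U_1\xi_1,\dots,U_s\xi_s)$.

**Lemma 1.** *$U\xi$ is uniform on $\Lambda_{\ell(\xi)}$. If there is no $j$ with $\ell(\xi_j)=\ell(\xi_j')>0$, then $U\xi$ and $U\xi'$ are independent.*

*Proof.* Each leading corner of $U_j$ is uniform on the group of invertible upper triangular matrices. So the columns of $U_j$ are independent, and column $l$ is uniform among vectors of level $l$. If $\ell(\xi_j)=l>0$, then $U_j\xi_j$ depends only on the first $l$ columns. Given the first $l-1$ columns, it is uniform among vectors of level $l$. Both claims follow, since the $U_j$ are independent. ∎

## 4. ANOVA and Multiresolution for $\mathcal X^s$

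The Walsh functions $\chi_\eta(\boldsymbol a)=\mathrm e(\eta\cdot\boldsymbol a)$, $\eta\in(G^*)^s$, form an orthonormal basis of $L^2(G^s)$. Let $F=f\circ\phi$, with $\phi$ applied to each component, and let $\hat F(\eta)$ be its Walsh coefficients.

Let $\Delta_\kappa=\bigotimes_j\Delta_{\kappa_j}$ be the projection onto the span of $\{\chi_\eta:\eta\in\Lambda_\kappa\}$, and put $\sigma_\kappa^2=\|\Delta_\kappa F\|^2$. In one component, $\Delta_0$ is the mean. For $l\ge1$, $\Delta_l$ is the difference of the conditional expectations given $l$ and $l-1$ digits. Therefore the ANOVA component $f_u\circ\phi$ is the sum of the $\Delta_\kappa F$ over all $\kappa$ with support $u$. In particular, $\sigma_\kappa=0$ when the support of $\kappa$ has more than $\nu$ elements.

We have $\chi_{U\xi}(L\boldsymbol a)=\chi_\xi(\boldsymbol a)$, and the average of $\chi_\xi$ over the net is the indicator of $\xi\in D$. So, for each $L$,
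$$\hat\mu-\mu=\sum_{\xi\in D\setminus\{0\}}\hat F(U\xi)\,\chi_\xi(\boldsymbol\delta)\qquad\text{in }L^2(d\boldsymbol\delta).\tag{5}$$
Lemma 1 and (4) then give
$$\sigma^2=\sum_{\kappa\ne0}\frac{N_\kappa}{|\Lambda_\kappa|}\,\sigma_\kappa^2\le\frac Cn\sum_{|\kappa|>m-t}\sigma_\kappa^2.\tag{6}$$
The same computation applies with any square summable array in place of $\hat F$.

## 5. Proof of Theorem 1

### 5.1. Supporting lemmas

When $t>0$, the weight $N_\kappa$ in (6) can vanish even for $|\kappa|>m$. The first lemma finds whole windows of levels on which it does not. Let $1_u$ be the indicator vector of $u$.

**Lemma 2.** *Let $\kappa^0$ have support $u$ and $|\kappa^0|\ge m$, and let $K\ge1$. There is $i\in\{0,\dots,t\}$ such that $\kappa'=\kappa^0+iK1_u$ has the following property. Every assignment of digits to the positions $\kappa_j'+1,\dots,\kappa'_j+K$ of the components $j\in u$ occurs in some $\xi\in D$ with $\ell(\xi)\le\kappa'+K1_u$. In particular, $N_\kappa\ge1$ whenever $\kappa'+1_u\le\kappa\le\kappa'+K1_u$.*

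The next lemma expresses each level of $F$ through the field
$$g_u(\boldsymbol x_u)=\int\nabla^uf(\boldsymbol x)\,d\boldsymbol x_{-u}.$$

**Lemma 3.** *For $l\ge1$ there are linear operators $T_l$ from $L^2(\mathcal X;\mathbb R^d)$ to the real functions in the range of $\Delta_l$, with $\|T_l\|\le Cq^{-l/d}$, such that:*

*(i) If $h$ is in the Sobolev space $H^1$ on each cell of level $k$, with cellwise gradient $g$, then $T_lg=\Delta_l(h\circ\phi)$ for all $l>rk$.*

*(ii) If $f\in\mathcal H_s$ and $\kappa$ has support $u\neq\varnothing$, then $\Delta_\kappa F=T_\kappa g_u$, where $T_\kappa=\bigotimes_{j\in u}T_{\kappa_j}$.*

*Consequently $\sigma_\kappa^2\le Cq^{-2|\kappa|/d}$, and $g_u\ne0$ whenever $f_u\ne0$.*

A single level may carry little energy, but a window of bounded length cannot. This fact replaces the eigenvalue condition.

**Lemma 4.** *Let $f\in\mathcal H_s$, $u\ne\varnothing$ and $f_u\ne0$. There are $K$, $k_0$ and $c>0$ such that, for every $\boldsymbol k$ with support $u$ and $\min_{j\in u}k_j\ge k_0$,*
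$$\sum_{r\boldsymbol k+1_u\le\kappa\le r\boldsymbol k+rK1_u}\sigma_\kappa^2\ \ge\ c\,\rho^{2|\boldsymbol k|}.$$

### 5.2. Completing the proof of Theorem 1

At most $Cl^{\nu-1}$ vectors $\kappa$ have $|\kappa|=l$ and support of size at most $\nu$. By (6) and Lemma 3,
$$\sigma^2\le\frac Cn\sum_{l>m-t}l^{\nu-1}q^{-2l/d}\le Cm^{\nu-1}n^{-1-2/d}.$$

For the lower bound, choose $u$ with $|u|=\nu$ and $f_u\ne0$, and take $K$ and $k_0$ from Lemma 4. For large $m$, at least $cm^{\nu-1}$ vectors $\boldsymbol k$ have support $u$, $\min_{j\in u}k_j\ge k_0$ and $|\boldsymbol k|=\lceil m/r\rceil$.

For each such $\boldsymbol k$, apply Lemma 2 to $r\boldsymbol k$ with window length $rK$. On the resulting window, $N_\kappa\ge1$ and $|\Lambda_\kappa|\le Cn$. By Lemma 4 applied to $\boldsymbol k+iK1_u$, this window contributes at least $cn^{-1}\rho^{2m/r}=cn^{-1-2/d}$ to the first sum in (6).

Each window lies within a bounded distance of $r\boldsymbol k$. So any $\kappa$ belongs to the windows of boundedly many $\boldsymbol k$. Summing over $\boldsymbol k$ completes the proof. ∎

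## 6. Specific Domains

We deduce the corollaries from Theorems 1 and 2.

### 6.1. Proof of Corollary 1

*Cases 1 and 4.* Three of the $R_a$ equal $I$. The fourth, say $R_{a_*}$, equals $-I$; it belongs to the middle subtriangle or to the reversed quarter. Thus $M_0=I$, and $M_\alpha=-\overline{\mathrm e(\alpha\cdot a_*)}\,I$ for $\alpha\ne0$.

*Case 2.* Both the construction and the class $\mathcal H_s$ are preserved by affine maps, so take an isosceles right triangle. Its two halves are scaled copies rotated through $\pm135^\circ$. Hence $M_0=(R_0+R_1)/\sqrt2=-I$, and $M_1=(R_0-R_1)/\sqrt2$ is a rotation through a right angle.

*Case 3.* The four matrices are $\Omega,I,I,-\Omega$, where $\Omega$ exchanges the two coordinates. A character of $\mathbb A$ takes values $\epsilon_1,\dots,\epsilon_4\in\{\pm1\}$ with product $1$. Hence
$$M_\alpha=\tfrac12\big((\epsilon_1-\epsilon_4)\Omega+(\epsilon_2+\epsilon_3)I\big)\in\{\pm I,\pm\Omega\}.$$

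In each case all the $M_\alpha$ are unitary, so the split is flat. ∎

### 6.2. Proof of Corollary 2

In polar coordinates at a vertex, a planar triangle has the form $\{\varrho\le\lambda_0(\vartheta),\ 0\le\vartheta\le\beta_0\}$ with $\lambda_0$ smooth and positive. Consider a second region of this form, with data $\lambda_1$ and $\beta_1\le2\pi$. Let $h:[0,\beta_0]\to[0,\beta_1]$ be the increasing bijection for which $\lambda_1(h)^2h'/\lambda_0^2$ is constant. The map
$$(\varrho,\vartheta)\mapsto\Big(\varrho\,\frac{\lambda_1(h(\vartheta))}{\lambda_0(\vartheta)},\ h(\vartheta)\Big)$$
multiplies area by a constant. Its Cartesian derivative is bounded on the triangle, so it is Lipschitz.

A disk is such a region. So is the image of a spherical triangle under Lambert's azimuthal equal-area projection centered at one of its vertices. The inverse projection is smooth and Lipschitz on that image. This gives the required maps $\Psi_j$ onto $\mathcal Y_j$.

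Approximate each $\Psi_j$ uniformly by smooth maps with uniformly bounded first derivatives. A mixed gradient differentiates each factor at most once, so the compositions of $f$ with these smooth maps have uniformly bounded mixed gradients. Their limit $f\circ(\Psi_1,\dots,\Psi_s)$ therefore lies in $\mathcal H_s$. It has the same $\nu$ as $f$, because the $\Psi_j$ preserve measure. Now apply Theorem 1 and Corollary 1. ∎

## 7. The Martingale Method and Proof of Theorem 2

### 7.1. Supporting lemmas

The first lemma divides $\mathbb R^d$ into a flat part and a part on which the matrix products decay. We write $\|\cdot\|_{\mathrm F}$ for the Frobenius norm.

**Lemma 5.** *There is an orthogonal projection $P$ on $\mathbb R^d$, commuting with every $R_a$, such that $\|PM_w\|_{\mathrm F}^2=\operatorname{rank}P$ for all words $w$, and*
$$b^{-k}\sum_{w\in\mathbb A^k}\|(I-P)M_w\|_{\mathrm F}\le Ce^{-ck}.$$
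*The split is flat if and only if $P=I$. If all $R_a=I$, then $P=0$.*

Let $g\in L^2(\mathcal X^u;(\mathbb R^d)^{\otimes u})$ be any field. We write $Pg$ for $P^{\otimes u}g$. If $\kappa=\ell(\eta)$ has support $u$, we write $\hat g(\eta)$ for the coefficient of $\chi_\eta$ in $T_\kappa g$. A *step field of level $J$* is a field that is constant on each product of cells of level $J$. Step fields are dense in $L^2$.

**Lemma 6.** *Let $g$ be a step field of level $J$ on $\mathcal X^u$. Let $\kappa$ have support $u$ and $\underline\kappa=\min_{j\in u}\kappa_j>rJ$. Then, with constants independent of $\kappa$,*
$$\max_{\eta\in\Lambda_\kappa}\big|\widehat{Pg}(\eta)\big|\le Cq^{-|\kappa|(1/2+1/d)},$$
$$\frac1{|\Lambda_\kappa|}\sum_{\eta\in\Lambda_\kappa}\big|\hat g(\eta)-\widehat{Pg}(\eta)\big|\le Cq^{-|\kappa|(1/2+1/d)}e^{-c\underline\kappa}.$$

The remaining two lemmas concern only the net. For fixed $K\ge1$, let
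$$D_K=\{\xi\in D\setminus\{0\}:|\ell(\xi)|\le m+K\},$$
and let $D_{K,\nu}$ consist of the elements of $D_K$ with exactly $\nu$ nonzero components. For $\nu\ge2$ and $l\ge1$, (4) gives
$$|D_{K,\nu}|\le Cm^{\nu-1},\qquad\big|\{\xi\in D_{K,\nu}:\ell(\xi_j)=l\}\big|\le Cm^{\nu-2}.\tag{7}$$

**Lemma 7.** *For $m\ge2$, every $\omega\ne0$ has at most $C\log m$ representations $\omega=\xi-\xi'$ with $\xi,\xi'\in D_K$. The constant depends only on $q,s,t,K$.*

**Lemma 8.** *Fix $\nu\ge2$, $K$ and $A$. Let $\gamma_\xi$, $\xi\in D_{K,\nu}$, be numbers with $|\gamma_\xi|\le A$ and $\gamma_{-\xi}=\overline{\gamma_\xi}$. Put*
$$Y=m^{-(\nu-1)/2}\sum_\xi\gamma_\xi\chi_\xi(\boldsymbol\delta),\qquad v=m^{-(\nu-1)}\sum_\xi|\gamma_\xi|^2.$$
*For each real $z$, we have $\mathbb Ee^{\mathrm izY}-e^{-vz^2/2}\to0$ as $m\to\infty$, uniformly over the nets and the coefficients.*

### 7.2. Completing the proof of Theorem 2

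Let $f\in\mathcal H_s$ have $\nu\ge2$, and put $\tau^2=m^{\nu-1}n^{-1-2/d}$. By Theorem 1, $\sigma\asymp\tau$.

*Step 1: truncation.* Let $h=(h_u)_{|u|=\nu}$ be a family of $L^2$ fields, with $\|h\|^2=\sum_u\|h_u\|^2$. Set $\hat h(\eta)=\hat h_u(\eta)$ if $\ell(\eta)$ has a support $u$ of size $\nu$, and $\hat h(\eta)=0$ otherwise. Define
$$Z(h)=\sum_{\xi\in D}\hat h(U\xi)\chi_\xi(\boldsymbol\delta).$$
Let $D'$ be the set of $\xi\in D_{K,\nu}$ whose nonzero components all have level at least $\sqrt m$. Let $Z_K(h)$ be the part of the sum over $D'$.

Among the $\kappa$ with support of size $\nu$ and $|\kappa|=l$, at most $C\sqrt m\,l^{\nu-2}$ have a positive entry below $\sqrt m$. So (6) and Lemma 3 give
$$\|Z(h)\|_2\le C\tau\|h\|,\qquad\|Z(h)-Z_K(h)\|_2\le C\tau\|h\|\,(\varepsilon_K+m^{-1/4}).\tag{8}$$
Here $C$ does not depend on $h$ or $K$, and
$$\varepsilon_K^2=\sum_{i>K}(1+i)^{\nu-1}q^{-2i/d}\to0\qquad(K\to\infty).$$

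Let $g=(g_u)_{|u|=\nu}$ be the family associated with $f$. The terms of (5) with smaller support have one less power of $m$ in their variance. Therefore
$$\|\hat\mu-\mu-Z(g)\|_2\le C\tau m^{-1/2}.\tag{9}$$
Define $\theta_m=\|Z(Pg)\|_2^2/\sigma^2$. This sequence is bounded.

*Step 2: removal of the non-flat part.* Fix $\varepsilon\in(0,1)$. Choose a family $h$ of step fields with $\|g-h\|<\varepsilon$, and choose $K$ with $\varepsilon_K<\varepsilon$. For large $m$, Lemmas 1 and 6 and (7) give
$$\mathbb E|Z_K(h)-Z_K(Ph)|\le C_{h,K}\,m^{\nu-1}n^{-1/2-1/d}e^{-c\sqrt m}=o(\tau).$$
Put $Y=Z_K(Ph)/\sigma$. Combining the last bound with (8) and (9), we get
$$\limsup_m\mathbb E|W-Y|\le C\varepsilon,\qquad\limsup_m|\mathbb EY^2-\theta_m|\le C\varepsilon,\tag{10}$$
with $C$ independent of $\varepsilon$.

*Step 3: normality of the flat part.* Given $L$, the variable $Y$ has the form in Lemma 8, with
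$$\gamma_\xi=m^{(\nu-1)/2}\,\widehat{Ph}(U\xi)/\sigma\quad\text{for }\xi\in D',$$
and $\gamma_\xi=0$ otherwise. By Lemma 6, these coefficients are bounded uniformly in $m$ and $L$. They satisfy $\gamma_{-\xi}=\overline{\gamma_\xi}$ because the $T_\kappa$ are real operators. Hence, uniformly in $L$,
$$\mathbb E(e^{\mathrm izY}\mid L)-e^{-v(L)z^2/2}\to0,\qquad v(L)=m^{-(\nu-1)}\sum_\xi|\gamma_\xi|^2.$$

By Lemma 1, $\gamma_\xi$ and $\gamma_{\xi'}$ are independent unless $\xi$ and $\xi'$ share a positive level in some component. By (7), there are $O(m^{2\nu-3})$ such pairs. Thus $\mathrm{Var}\,v(L)=O(1/m)$, while $\mathbb Ev(L)=\mathbb EY^2$. Together with (10), this gives
$$\limsup_m\mathbb E\big|\mathbb E(e^{\mathrm izW}\mid L)-e^{-\theta_mz^2/2}\big|\le C(|z|+z^2)\varepsilon .$$
Letting $\varepsilon\to0$ proves (2).

*Step 4: conclusions.* If $\theta_m\to\theta$ along a subsequence, then $W\to\mathcal N(0,\theta)$ along it. Since $\mathbb EW^2=1$, Fatou's lemma gives $\theta\le1$. We may therefore replace $\theta_m$ by $\min(\theta_m,1)$, and (a) follows.

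If the split is flat, then $Pg=g$, and (9) gives $\theta_m\to1$. This proves (b).

If the split is not flat, choose $y\ne0$ with $Py=0$. The function $f=(y\cdot x_1)(y\cdot x_2)$ has $\nu=2$. Its only nonzero field of order two is $g_{\{1,2\}}=y\otimes y$. So $Pg=0$, $\theta_m=0$, and $W\to0$ in probability. If all $R_a=I$, then $P=0$, and the same conclusion holds for every $f\in\mathcal H_s$ with $\nu\ge2$. This proves (c). ∎

**Remark 3.** Additive integrands cannot in general be included in (b). Take the split in case 4 of Corollary 1 and $f(\boldsymbol x)=x_1$. Lemma 6, with (4) and (5), gives $|\hat\mu-\mu|\le Cn^{-3/2}$ almost surely. By Theorem 1, $W$ is then uniformly bounded, so it has no standard normal limit.

## 8. Proof of Theorem 3

In this section $F=f\circ\psi$, and (5) holds with $U=I$. For $\eta\in G^*$ of level $k+1$, put
$$x(\eta)=\psi(\eta_k,\eta_{k-1},\dots,\eta_1,0,0,\dots).$$
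The next lemma shows that a Walsh coefficient of $F$ is essentially a point value of $g_u$.

**Lemma 9.** *Let $f\in C^{2s}([0,1]^s)$. Let $\ell(\eta)$ have support $u\ne\varnothing$, with $\ell(\eta_j)=k_j+1$ for $j\in u$. Then*
$$\hat F(\eta)\prod_{j\in u}2^{3k_j/2+2}=\beta(\eta)\,g_u\big((x(\eta_j))_{j\in u}\big)+O\big(2^{-\min_{j\in u}k_j/6}\big),$$
*where $|\beta(\eta)|\le2^{s/2}$, and $|\beta(\eta)|=1$ if all the $k_j$ are even.*

In particular, $|\hat F(\eta)|\le C2^{-3|\ell(\eta)|/2}$. Also, $\hat F(\eta)=0$ if $\eta$ has more than $\nu$ nonzero components. By (4),
$$\sum_{\xi\in D\setminus\{0\}}|\hat F(\xi)|\le Cn^{-3/2}m^{\nu-1},\qquad\sigma^2=\sum_{\xi\in D\setminus\{0\}}|\hat F(\xi)|^2\le Cn^{-3}m^{\nu-1}.$$
Both sides of (5) are now continuous in $\boldsymbol\delta$, so the first bound controls the error for every shift.

For the lower bound, choose $u$ with $|u|=\nu$ and $f_u\ne0$. The function $g_u$ is continuous and not identically zero. So there are binary words $(w_j)_{j\in u}$ of a common length $J$ such that $|g_u((\psi(a_j))_{j\in u})|\ge c$ whenever each $a_j$ begins with $w_j$.

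Take $\kappa^0$ with support $u$, $|\kappa^0|=m$, and all positive entries at least a large constant $k_0$. Apply Lemma 2 with $K=J+2$. In component $j$, put the last nonzero digit at whichever of the top two positions of the window is odd. Below it, put the digits of $w_j$ in descending positions. The resulting $\xi\in D$ has $|\ell(\xi)|\le m+C$, and Lemma 9 gives $|\hat F(\xi)|\ge cn^{-3/2}$.

There are at least $cm^{\nu-1}$ choices of $\kappa^0$, and each $\xi$ arises from boundedly many of them. Hence $\sigma^2\ge cn^{-3}m^{\nu-1}$.

If $\nu=1$, these bounds make $W$ uniformly bounded, so it does not converge to $\mathcal N(0,1)$. If $\nu\ge2$, let
$$Y=\sigma^{-1}\sum_{\xi\in D_{K,\nu}}\hat F(\xi)\chi_\xi(\boldsymbol\delta).$$
The coefficient bound and (4) give $\|W-Y\|_2\le C(\varepsilon_K+m^{-1/2})$. Thus $\|Y\|_2$ is within the same distance of $1$. Lemma 8 applies to $Y$. Letting $m\to\infty$ and then $K\to\infty$ gives $W\to\mathcal N(0,1)$. ∎

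## 9. Discussion

For self-similar splits, the order of the variance does not depend on the orientations of the cells. The limit law under linear scrambling does. Reversing one quarter of an interval at each stage changes the limit of $W$ from $0$ to $\mathcal N(0,1)$ for every non-additive $f\in\mathcal H_s$.

The results have several limitations. We prove no rate of convergence for $W$. The normal limit comes from about $m^{\nu-1}$ terms, so it may be approached slowly, especially for nearly additive integrands. The splits in Corollary 2 are transported from a triangle, and they differ from those proposed for disks and spherical triangles in [3]. A characterization for splits that are not self-similar remains open.

On the cube, specially constructed higher order nets [4] converge faster than the rule in Theorem 3. The interest of that theorem lies in its limit law, and in the fact that it accepts any binary digital nets with fixed $t$.

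## References

1. K. Basu and R. Mukherjee (2017). Asymptotic normality of scrambled geometric net quadrature. *Ann. Statist.* 45. arXiv:1601.05842.
2. K. Basu and A. B. Owen (2015). Low discrepancy constructions in the triangle. *SIAM J. Numer. Anal.* 53.
3. K. Basu and A. B. Owen (2017). Scrambled geometric net integration over general product spaces. *Found. Comput. Math.* 17.
4. J. Dick (2008). Walsh spaces containing smooth functions and quasi-Monte Carlo rules of arbitrary high order. *SIAM J. Numer. Anal.* 46.
5. J. Dick and F. Pillichshammer (2010). *Digital Nets and Sequences*. Cambridge University Press.
6. N. P. Frank (2003). Substitution sequences in $\mathbb Z^d$ with a non-simple Lebesgue component in the spectrum. *Ergodic Theory Dynam. Systems* 23.
7. T. Goda, K. Suzuki and T. Yoshiki (2017). Quasi-Monte Carlo integration for twice differentiable functions over a triangle. arXiv:1701.08562.
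8. P. Hall and C. C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.
9. Z. He and A. B. Owen (2016). Extensible grids: uniform sampling on a space filling curve. *J. R. Stat. Soc. Ser. B* 78.
10. Z. He and L. Zhu (2017). Asymptotic normality of extensible grid sampling. arXiv:1705.03181.
11. S. Kusuoka (1989). Dirichlet forms on fractals and products of random matrices. *Publ. Res. Inst. Math. Sci.* 25.
12. M. B. Levin (2020). Central limit theorem for $(t,s)$-sequences, I. arXiv:2012.14004.
13. W.-L. Loh (2003). On the asymptotic distribution of scrambled net quadrature. *Ann. Statist.* 31.
14. J. Matoušek (1998). On the $L_2$-discrepancy for anchored boxes. *J. Complexity* 14.
15. D. L. McLeish (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.* 2.
16. A. B. Owen (1997). Scrambled net variance for integrals of smooth functions. *Ann. Statist.* 25.
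17. A. B. Owen (2003). Variance with alternative scramblings of digital nets. *ACM Trans. Model. Comput. Simul.* 13.
18. A. B. Owen (2025). Error estimation for quasi-Monte Carlo. arXiv:2501.00150.
19. A. B. Owen (2026). Randomized quasi-Monte Carlo integration. arXiv:2608.17143.
20. Z. Pan (2025). Quasi-Monte Carlo confidence intervals using quantiles of randomized nets. arXiv:2504.19138.
21. Z. Pan and A. B. Owen (2024). Super-polynomial accuracy of multidimensional randomized nets using the median-of-means. *Math. Comp.* 93.
22. O. S. Rothaus (1976). On "bent" functions. *J. Combin. Theory Ser. A* 20.

## Appendix A: Short Vectors of the Dual Net

**Proof of Lemma 2.** The $t+2$ integers $\mathrm{rk}(\kappa^0+iK1_u)$, $0\le i\le t+1$, are nondecreasing and lie in $[m-t,m]$. So two consecutive ones agree, say those at $\kappa'$ and $\kappa'+K1_u$.

Project the space $\{\xi\in D:\ell(\xi)\le\kappa'+K1_u\}$ onto the $K|u|$ digits of the window. The kernel is $\{\xi\in D:\ell(\xi)\le\kappa'\}$. By (3), the image has dimension $K|u|$, so the projection is onto. For the last claim, assign $1$ to position $\kappa_j$ of component $j$ and $0$ to the rest of the window. ∎

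**Proof of Lemma 7.** We may assume $\omega\in D$. Put $B=K+t$. Distances are $\ell^1$ distances, and $\vee$ and $\wedge$ denote componentwise maximum and minimum. By (4), every nonzero dual vector has total level greater than $m-t$.

For a representation $\omega=\xi-\xi'$, put $\kappa=\ell(\xi)$, $\kappa'=\ell(\xi')$ and $h=\|\kappa-\kappa'\|_1\le2(m+K)$. Then
$$|\kappa\vee\kappa'|\le m+K+h/2,\qquad|\kappa\wedge\kappa'|\le m+K-h/2.$$
Each of $\kappa$, $\kappa'$ and $\ell(\omega)$ lies below $\kappa\vee\kappa'$ and has sum greater than $m-t$. So each is within $B+h/2$ of $\kappa\vee\kappa'$, and
$$\|\kappa-\ell(\omega)\|_1\le2B+h,\qquad\|\kappa'-\ell(\omega)\|_1\le2B+h.\tag{11}$$

Let $\omega=\zeta-\zeta'$ be a different representation, with levels $\lambda$ and $\lambda'$. Let $E$ be the distance between $(\kappa,\kappa')$ and $(\lambda,\lambda')$ in $\mathbb Z^{2s}$. The nonzero dual vector $\xi-\zeta=\xi'-\zeta'$ has level at most $(\kappa\vee\lambda)\wedge(\kappa'\vee\lambda')$. The sum of this vector is at most $|\kappa\wedge\kappa'|+E$. Hence $m-t<m+K-h/2+E$, that is,
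$$E>h/2-B.\tag{12}$$

Consider the representations with $2^i\le h<2^{i+1}$, where $2^i\ge4B$. By (11), their pairs $(\kappa,\kappa')$ lie in a ball of radius $5\cdot2^i$. By (12), the pairs of different representations are more than $2^i/4$ apart. Comparing volumes, there are at most $41^{2s}$ such representations. There are $O(\log m)$ relevant values of $i$.

Every remaining representation has $h<8B$. By (11), these involve boundedly many $\kappa$. By (4), each $\kappa$ is the level of at most $q^B$ vectors $\xi$, and $\xi$ determines $\xi'$. ∎

**Proof of Lemma 8.** We use the following martingale central limit theorem ([15]; see also [8, Theorem 3.2]). Suppose a martingale difference array $(Y_p)$ satisfies $\mathbb E\max_pY_p^2\to0$, and $\sum_pY_p^2\to v_0$ in probability for a constant $v_0>0$. Then $\sum_pY_p\to\mathcal N(0,v_0)$ in distribution.

Assign $\xi\in D_{K,\nu}$ to the class $\mathcal C_p$ with $p=(j,l)$, where $j$ is its last nonzero component and $l=\ell(\xi_j)$. Let $Y_p$ be the part of $Y$ indexed by $\mathcal C_p$. It is real because $\mathcal C_p=-\mathcal C_p$.

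Reveal the first $m+K$ digits of $\delta_1$ in order, then those of $\delta_2$, and so on. For $\xi\in\mathcal C_p$, the last revealed digit on which $\chi_\xi(\boldsymbol\delta)$ depends is digit $l$ of $\delta_j$. Averaging over that digit gives zero. So the $Y_p$ are martingale differences.

By (7), $\sum_p|\mathcal C_p|^2\le Cm^{2\nu-3}$. Let $n_p(\omega)$ be the number of pairs in $\mathcal C_p\times\mathcal C_p$ with difference $\omega$. Lemma 7 gives $\sum_pn_p(\omega)\le C\log m$ for $\omega\ne0$. Expand $Y_p^2=|Y_p|^2$ in Walsh functions and apply Parseval's identity:
$$\mathbb E\Big(\sum_pY_p^2-v\Big)^2\le\frac{A^4}{m^{2\nu-2}}\sum_{\omega\ne0}\Big(\sum_pn_p(\omega)\Big)^2\le\frac{C\log m}{m^{2\nu-2}}\sum_p|\mathcal C_p|^2\le\frac{C\log m}m,$$
$$\sum_p\mathbb EY_p^4\le\frac{A^4}{m^{2\nu-2}}\sum_p\Big(|\mathcal C_p|^2+\sum_{\omega\ne0}n_p(\omega)^2\Big)\le\frac{C\log m}m.$$

By (7), $v$ is bounded. So any sequence of nets and coefficients with $m\to\infty$ has a subsequence along which $v\to v_0$. If $v_0>0$, the martingale theorem gives $Y\to\mathcal N(0,v_0)$ along it. If $v_0=0$, then $Y\to0$ in $L^2$. This proves the claim, including its uniformity. ∎

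## Appendix B: Proofs of Technical Lemmas

**Proof of Lemma 3.** Let $\mathcal V_k\subset L^2(\mathcal X;\mathbb R^d)$ be the space of cellwise gradients of functions that are in $H^1$ on each cell of level $k$. Poincaré's inequality on $\mathcal X$, scaled to the cells, gives
$$\|h-\bar h\|\le C\rho^k\|\nabla h\|,$$
where $\bar h$ is the cellwise mean. In particular, $\mathcal V_k$ is closed.

For $rk<l\le r(k+1)$, define $T_l(\nabla h)=\Delta_l(h\circ\phi)$ on $\mathcal V_k$, and $T_l=0$ on $\mathcal V_k^\perp$. The function $\bar h\circ\phi$ depends, almost everywhere, only on the first $rk$ digits, so $\Delta_l$ annihilates it. Thus $T_l$ is well defined and $\|T_l\|\le C\rho^k\le Cq^{-l/d}$. A function that is in $H^1$ on the cells of one level is also in $H^1$ on the cells of all finer levels, and (i) follows.

Identity (ii) follows from (i) for products of functions of single factors, and hence for polynomials. Polynomials are dense in $\mathcal H_s$ for the norm $\sum_u\|\nabla^uf\|$: dilate about the origin, mollify, and apply Weierstrass approximation with derivatives. Both sides of (ii) are continuous in this norm, because the norm of a tensor product of Hilbert space operators is the product of their norms. This proves (ii) and the bound on $\sigma_\kappa^2$.

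Finally, if $g_u=0$, then $\Delta_\kappa F=0$ for every $\kappa$ with support $u$, and so $f_u=0$. ∎

**Proof of Lemma 4.** Let $\lambda>0$ be the smallest eigenvalue of the covariance matrix of the uniform distribution on $\mathcal X$. Let $g$ be a step field of level $k$ on $\mathcal X$. It is the cellwise gradient of $h(x)=g(x)\cdot x$. By Lemma 3(i) and the similarity of the cells to $\mathcal X$,
$$\sum_{l>rk}\|T_lg\|^2=\|h-\bar h\|^2\ge\lambda\rho^{2k}\|g\|^2.$$
The terms with $l>r(k+K)$ contribute at most $C\rho^{2(k+K)}\|g\|^2$. Fix $K$ with $C\rho^{2K}\le\lambda/2$, and put
$$B_k=\sum_{rk<l\le r(k+K)}T_l .$$
Then $\|B_k\|\le C_1\rho^k$, and $\|B_kg\|\ge c_1\rho^k\|g\|$ for all step fields $g$ of level $k$.

Both bounds pass to tensor products. Let $\bar g$ be the average of $g_u$ over products of cells of levels $(k_j)_{j\in u}$. By Lemma 3(ii) and orthogonality, the square root of the sum in the lemma equals
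$$\Big\|\Big(\bigotimes_{j\in u}B_{k_j}\Big)g_u\Big\|\ge\rho^{|\boldsymbol k|}\Big(c_1^{|u|}\|\bar g\|-C_1^{|u|}\|g_u-\bar g\|\Big).$$
As $\min_{j\in u}k_j\to\infty$, we have $\bar g\to g_u\ne0$ in $L^2$. The lemma follows. ∎

**Proof of Lemma 5.** Let $\alpha_1,\alpha_2,\ldots$ be independent and uniform on $\mathbb A$, and put $\Pi_k=M_{\alpha_1}\cdots M_{\alpha_k}$. Orthogonality of characters gives, for any matrix $H$,
$$\mathbb E\,M_{\alpha_1}HM_{\alpha_1}^*=\frac1b\sum_aR_aHR_a^{\mathsf T},\qquad\mathbb E\,M_{\alpha_1}^*M_{\alpha_1}=I.\tag{13}$$
So $\Gamma_k=\Pi_k\Pi_k^*$ is a martingale of positive semidefinite matrices with mean $I$. Its quadratic forms are nonnegative martingales, so it converges almost surely to an integrable matrix $\Gamma$. Put $P=\mathbb E\Gamma$. This matrix is Hermitian, and it is real because $\overline{M_\alpha}=M_{-\alpha}$.

Let $\Gamma^{(k)}$ be the corresponding limit for the sequence $\alpha_{k+1},\alpha_{k+2},\dots$. Then
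$$\Gamma=\Pi_k\Gamma^{(k)}\Pi_k^*.\tag{14}$$
Taking expectations with $k=1$ gives $P=b^{-1}\sum_aR_aPR_a^{\mathsf T}$. Each $R_aPR_a^{\mathsf T}$ has the same Frobenius norm as $P$. By strict convexity, each equals $P$. Thus $P$ commutes with every $R_a$, and hence with $\Pi_k$.

Now (14) gives $\mathbb E(\Gamma\mid\alpha_1,\dots,\alpha_k)=P\Gamma_k$. Letting $k\to\infty$ yields $\Gamma=P\Gamma$. Taking expectations yields $P=P^2$, so $P$ is an orthogonal projection.

By (13), $\mathbb E\,\Pi_k^*\Pi_k=I$. Hence (14) also gives
$$\mathbb E(\operatorname{tr}\Gamma\mid\alpha_{k+1},\alpha_{k+2},\dots)=\operatorname{tr}\Gamma^{(k)}.$$
The right side has the law of $\operatorname{tr}\Gamma$. The left side converges to the constant $\operatorname{tr}P$, by reverse martingale convergence and the zero–one law. So $\operatorname{tr}\Gamma=\operatorname{rank}P$ almost surely, and
$$\|P\Pi_k\|_{\mathrm F}^2=\mathbb E(\operatorname{tr}\Gamma\mid\alpha_1,\dots,\alpha_k)=\operatorname{rank}P.$$
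Every word has positive probability, so the first claim follows.

Next, $\|(I-P)\Pi_k\|_{\mathrm F}^2=\operatorname{tr}((I-P)\Gamma_k)$ tends to $0$ almost surely and has mean at most $d$. Hence $\pi_k=\mathbb E\|(I-P)\Pi_k\|_{\mathrm F}\to0$. Independence and commutation give $\pi_{k+l}\le\pi_k\pi_l$, so the decay is exponential.

If $P=I$, the first claim is flatness. Conversely, flatness gives $\operatorname{tr}\Gamma=d$, and so $P=I$. If all $R_a=I$, then $M_\alpha=0$ for $\alpha\ne0$, and so $\Gamma=0$ and $P=0$. ∎

**Proof of Lemma 6.** First take a single factor. Write $\eta$ in blocks as $(v,w,\alpha)$, where $v\in\mathbb A^J$, $w\in\mathbb A^{k-J}$, and $\alpha$ is the last nonzero block. Let $g_o$ be the value of $g$ on the cell with address $o\in\mathbb A^J$, and put $R_o=R_{o_1}\cdots R_{o_J}$. By Lemma 3(i),
$$\hat g(\eta)=\mathbb E\big[g_{(a_1,\dots,a_J)}\cdot\phi(a)\ \overline{\chi_\eta(a)}\big].$$

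Insert the series (1). The terms of index less than $k$ vanish on averaging over $a_{k+1}$, since $\alpha\neq0$. The terms of index greater than $k$ vanish because $\sum_ap_a=0$. The remaining term is
$$\hat g(\eta)=(\rho b^{-1/2})^k\ X(v)\cdot M_wy_\alpha,$$
where the pairing is bilinear and
$$X(v)=b^{-J/2}\sum_o\overline{\mathrm e(v\cdot o)}\,R_o^{\mathsf T}g_o,\qquad y_\alpha=b^{-1}\sum_a\overline{\mathrm e(\alpha\cdot a)}\,p_a.$$

Taking tensor products gives, for several factors,
$$\hat g(\eta)=\prod_{j\in u}(\rho b^{-1/2})^{k_j}\ \ X\big((v_j)_{j\in u}\big)\cdot\bigotimes_{j\in u}M_{w_j}y_{\alpha_j}.$$
The tensor $X$ takes finitely many values, and the scalar factor is at most $Cq^{-|\kappa|(1/2+1/d)}$. Since $P$ is symmetric and commutes with each $R_o$, the coefficient $\widehat{Pg}(\eta)$ is given by the same formula with $PM_{w_j}$ in place of $M_{w_j}$. Lemma 5 now gives the first bound.

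For the second bound, write $M_{w_j}=PM_{w_j}+(I-P)M_{w_j}$ and expand. Every term of $\hat g(\eta)-\widehat{Pg}(\eta)$ has at least one factor $(I-P)M_{w_j}$. When $\eta$ is uniform on $\Lambda_\kappa$, the $w_j$ are independent uniform words of length at least $\underline\kappa/r-J-1$. Lemma 5 gives the second bound. ∎

## Appendix C: Walsh Coefficients under the Quadratic Map

**Proof of Lemma 9.** First let $h\in C^2[0,1]$, and let $\eta\in G^*$ have level $k+1$. The implied constants below are multiples of $\|h\|_{C^2}$.

Given $a_1,\dots,a_k$, the point $\psi(a)$ is uniform on a dyadic interval of length $2^{-k}$. The sign $(-1)^{a_{k+1}+Q_k(a)}$ equals $1$ on the left half of that interval and $-1$ on the right half. Put
$$\epsilon(a)=(-1)^{Q_k(a)+\eta_1a_1+\dots+\eta_ka_k}.$$
Taylor's formula gives
$$-2^{k+2}\,\widehat{h\circ\psi}(\eta)=\mathbb E\big[\epsilon(a)\,h'(\psi(a))\big]+O(2^{-k}).$$

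Let $p=\lfloor k/3\rfloor$. Replace $h'(\psi(a))$ by
$$\tilde h(a)=h'\big(\psi(a_1,\dots,a_{k-p},0,0,\dots)\big).$$
This costs $O(2^{-(k-p)})$.

For $i\le p$, the digit $a_{k+1-i}$ does not enter $\tilde h$. It enters the exponent of $\epsilon$ only through the term $a_{k+1-i}(a_i+\eta_{k+1-i})$. Averaging over these $p$ digits therefore restricts the expectation to the event
$$\{a_i=\eta_{k+1-i}\text{ for all }i\le p\}.$$
This event has probability $2^{-p}$, and on it $\tilde h(a)-h'(x(\eta))=O(2^{-p})$. Applying the averaging to $\epsilon\cdot(\tilde h-h'(x(\eta)))$, we obtain
$$\mathbb E\big[\epsilon(a)h'(\psi(a))\big]=h'(x(\eta))\,\mathbb E\epsilon+O(2^{-2k/3}).$$

The mean $\mathbb E\epsilon$ factors over the disjoint pairs of digits in $Q_k$, and each pair contributes $\pm1/2$. So $\mathbb E\epsilon=\pm2^{-k/2}$ for even $k$. For odd $k$ one digit is unpaired, and $\mathbb E\epsilon$ is $0$ or $\pm2^{-(k-1)/2}$. With $\beta(\eta)=-2^{k/2}\,\mathbb E\epsilon$, we conclude that
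$$2^{3k/2+2}\,\widehat{h\circ\psi}(\eta)=\beta(\eta)\,h'(x(\eta))+O(2^{-k/6}).$$

Now apply this identity to $\int f\,d\boldsymbol x_{-u}$, one variable at a time. The three linear functionals in the identity commute with differentiation in the other variables. At most two derivatives are used in each variable. The product of the main terms is the main term of the lemma, with $\beta(\eta)=\prod_{j\in u}\beta(\eta_j)$. Every other term contains a factor $O(2^{-k_j/6})$ for some $j\in u$. ∎
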